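# Limits of variable selection in semiparametric longitudinal regression under an arbitrary visit schedule

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how visit times limit variable selection in varying coefficient partially linear models. The model has up to $d$ varying coefficients with $r$ bounded derivatives, sub-Gaussian errors, and well-conditioned sub-Gaussian covariates of unknown law. In the minimax sense, a visit helps to detect an effect of size $\rho$ only if about $d$ visits fall within $(\rho/\sqrt d)^{1/r}$ of it. For every schedule with $N$ visits and $N^{o(1)}$ visits per subject, counting such visits determines the smallest selectable effect among $d$ candidates, up to factors $N^{o(1)}$ in $d$ and in the effect. With the same slack in $d$, it determines when effects of fixed size can be selected among $\exp(N^{o(1)})$ candidates. Suppose that $n$ subjects have $m$ visits each, with $m$ at most polynomial in $n$, at independent times whose density is bounded away from zero and infinity. Then the largest $d$ for which such effects can be selected is $\min\{n,(nm)^{2r/(2r+1)}\}$ up to a factor $n^{o(1)}$, even without noise. Placing the visits on a suitable grid raises it to $n^{1-o(1)}$.

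**Keywords** Varying coefficient model · Longitudinal data · Variable selection · Visit schedule · Minimax lower bound

## 1 Introduction

In a longitudinal study some covariate effects change with time and others do not. A standard description is the varying coefficient partially linear model

$$Y(t)=X(t)^T\theta(t)+Z(t)^T\beta+\epsilon(t),\qquad t\in[0,1],\tag{1}$$

where $\theta$ consists of $p$ smooth functions and $\beta$ of $q$ constants. Variable selection asks which of these coefficients are nonzero.

For fixed dimensions, Wang et al. (2008) selected varying coefficients by group SCAD, and Li and Liang (2008) combined penalization with likelihood ratio tests. Zhao and Xue (2012) selected both parts of (1) with one criterion. They described the visit times by an arbitrary counting process, although their proofs require an intensity bounded away from zero and infinity. They left open the cases of growing dimension and of a growing number of visits per subject. Sufficient conditions for selection in high dimension, under regular designs, were given by Wei et al. (2011), Xue and Qu (2012), Cheng et al. (2014) and Li et al. (2015). Klopp and Pensky (2015) and Law and Ritov (2021) studied estimation rates. Sharp limits for selection are known in Gaussian sequence models (Butucea and Stepanova 2017; Butucea et al. 2023), where the components are observed separately and cannot confound each other.

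This paper asks which visit schedules make selection possible, by any method. The answer depends on how closely the visits are packed. Replacing $d$ smooth coefficients by polynomials on a window of length $h$ leaves an error of order $\sqrt d\,h^r$, and fitting the polynomials takes about $d$ visits. Local least squares can therefore detect an effect $\rho$ from windows of length $(\rho/\sqrt d)^{1/r}$ that hold about $d$ visits. We prove that, in the worst case over the unknown covariate law, all other visits together are useless.

The results add to the literature in three ways. Firstly, the upper and lower bounds hold for every schedule, with no density assumption. They agree up to subpolynomial factors in the situations specified in Sect. 2. Secondly, for visits spread evenly in continuous time they reveal a barrier $\sqrt d\,(d/N)^r$, where $N$ is the total number of visits. The barrier applies to $\beta$ as well as to $\theta$, and it persists without noise. Thirdly, they identify schedules that are optimal up to subpolynomial factors, also when the number of visits per subject grows polynomially. For a single mean curve, Cai and Yuan (2011) found independent visit times to be at least as good as common ones. With many coefficients it pays to bring the visits together.

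The closest predecessor of our lower bound is due to Kong and Valiant (2018). They bounded the sample size needed to estimate the unexplained variance of a linear model to a fixed accuracy when the covariance is unknown. We need to hide a regression coefficient in many windows at once, and hence with a polynomially small total variation distance in each. Lemma 1 does this with a chain of hidden directions. Assembling a lower bound from independent cells follows Robins et al. (2009); see Aronow and Lopatto (2026) for recent work on variance estimation under a rough design.

Section 2 states the main theorems. Section 3 gives the selection algorithm. Section 4 evaluates the bounds for random and for planned visits, and Sect. 5 discusses what remains open. The regularity conditions and all proofs are in the Appendix.

## 2 Variable selection via crowded visits

Subject $i=1,\dots,n$ is seen at times $t_{i1}<\dots<t_{in_i}$. We condition on these times and call them the *schedule*. Put

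$$N=\sum_i n_i,\qquad m=\max_i n_i,\qquad \ell=\log(N+p+q).$$

Write $U=(X^T,Z^T)^T$ and $f=(\theta^T,\beta^T)^T$, so that $Y_{ij}=U_{ij}^Tf(t_{ij})+\epsilon_{ij}$. For a fixed integer $r\ge1$, let

$$\mathcal H=\{g\in C^r[0,1]:\|g\|_\infty\le1,\ \|g^{(r)}\|_\infty\le1\}.$$

Let $\mathcal P$ be the class of distributions satisfying Conditions C1–C3 in the Appendix. In brief, the coefficients lie in $\mathcal H$, at most $d$ in each part are nonzero, the covariates are sub-Gaussian and well conditioned with a constant $\kappa$, and the errors are conditionally centered and sub-Gaussian. Dependence within a subject is unrestricted. Throughout, $1\le d\le\min(p,N^2)$, $q\ge1$, and $N$ is larger than a constant. Constants $c,C,C_1,\dots$ depend only on $r$ and $\kappa$.

Call a visit *$(D,h)$-crowded* if at least $D$ visits, itself included, lie within distance $h$ of it. We use two values of $D$ that bracket $d$:

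$$d_-=\max\{1,\ d\,e^{-10\sqrt{\log N}}\},\qquad d_+=2mM,\quad\text{where } M=\lceil C_1d\ell^3\rceil .$$

The first theorem says that only crowded visits carry information on a given coefficient.

**Theorem 1** *Let $h>0$, $\sigma\in[0,1]$, and $g\in\mathcal H$ with $\|g\|_\infty\le\sqrt{d_-}\,h^r$. For every schedule there are two priors on $\mathcal P$, with $\theta_1=0$ under one and $\theta_1=g$ under the other, whose laws $P_0,P_1$ of the data satisfy*

$$\mathrm{TV}(P_0,P_1)\le\frac1N+\frac1\sigma\Big\{\sum_{(d_-,h)\text{-crowded visits}}g(t_{ij})^2\Big\}^{1/2},\tag{2}$$

*where $0/0=0$. Under both priors the covariates are Gaussian, the errors are independent $N(0,\sigma^2)$, and every other nonzero coefficient takes its values in $[1/4,3/4]$. If $g$ is constant, the same holds with $\beta_1$ in place of $\theta_1$.*

Let $\rho_\beta$ be the infimum of the $\rho$ for which some procedure, with probability at least $3/4$ under every member of $\mathcal P$, selects no zero $\beta_l$ and selects every $\beta_l$ with $|\beta_l|\ge\rho$. Define $\rho_\theta$ in the same way using $\|\theta_k\|_\infty$. Let $N_{D,h}(I)$ be the number of $(D,h)$-crowded visits in a closed interval $I\subset[0,1]$, and set

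$$b_\beta(D)=1\wedge\inf_{h\ge0}\max\Big\{\sqrt D\,h^r,\ N_{D,h}([0,1])^{-1/2}\Big\},$$

$$b_\theta(D)=1\wedge\inf_{h\ge0,\ 0<w\le1}\max\Big\{\sqrt D\,h^r,\ w^r,\ \max_{|I|=w}N_{D,h}(I)^{-1/2}\Big\}.$$

These quantities depend on the data only through the visit times.

**Theorem 2** *Suppose that $p=d$ and $q\le d$. For every schedule,*

$$c\,b_\beta(d_-)\le\rho_\beta\le C\sqrt m\,\ell\,b_\beta(d_+),\qquad c\,b_\theta(d_-)\le\rho_\theta\le C\sqrt m\,\ell\,b_\theta(d_+).$$

*The lower bounds hold for all $p\ge d$ and $q\ge 1$.*

If $m$ and $\ell$ are $N^{o(1)}$, then so are $\sqrt m\,\ell$ and $d_+/d_-$. This includes the bounded $n_i$ of Zhao and Xue (2012).

Next we allow many more candidates than nonzero coefficients, and measure signals in the $L^2[0,1]$ norm.

**Theorem 3** *For every schedule and all $p,q$, there is a procedure that selects exactly the nonzero coefficients, with probability at least $1-1/N$, under every member of $\mathcal P$ whose nonzero coefficients satisfy $\|f_k\|_2\ge C\sqrt m\,\ell\,b_\theta(d_+)$.*

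Now consider a sequence of problems with $N\to\infty$. Say that *effects of fixed size are selectable* if, for every fixed $\rho>0$, some procedure selects exactly the nonzero coefficients with probability tending to one, uniformly over the members of $\mathcal P$ whose nonzero coefficients have $\|f_k\|_2\ge\rho$. Say that the schedules *resolve* a sequence $D$ if, for every $\tau>0$, eventually every interval of length $\tau$ in $[0,1]$ contains a subinterval of length at most $\tau D^{-1/(2r)}$ holding at least $D$ visits.

**Theorem 4** *If the schedules resolve $d_+$, then effects of fixed size are selectable. If effects of fixed size are selectable, then the schedules resolve $d_-$.*

**Remark 1** The obstruction is the unknown covariate law, and it cannot be found by counting parameters. If $\Sigma_i=E(U_{i1}U_{i1}^T)$ were known, the last $q$ coordinates of $n^{-1}\sum_i\Sigma_i^{-1}U_{i1}Y_{i1}$ would be unbiased for $\beta$, with variances $O(d/n)$ under every schedule. Nor does the obstruction require rough covariances. When $\sqrt{d_-}h^r$ is bounded away from zero, as in the proof of Theorem 4, every entry of the covariance matrix of $U(t)$ under the priors of Theorem 1 eventually belongs to $\mathcal H$.

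## 3 Algorithm

A *cluster* is a set of $M$ visits of $M$ different subjects that lie in an interval of length $2h$. A *panel* is a nonempty collection of clusters with no subject in common, and its size is its number of subjects. For $a=1,\dots,J$, let

$$I_a=[(a-1)/J,\ a/J],\qquad I_a^+=[(a-2)/J,\ (a+1)/J]\cap[0,1].$$

The algorithm takes, for each $a$, a panel of size at least $n_*$ whose visits lie in $I_a^+$. Different panels may share subjects. The proofs construct the panels greedily from the schedule. Put

$$\eta=\sqrt d\,h^r+\ell/\sqrt{n_*}.$$

**Step 1.** Assign the subjects independently and uniformly to $Q+1$ folds, where $Q=\lceil C_2\ell\rceil$. In each fold keep $M_0=\lfloor M/(2Q+2)\rfloor$ visits from each cluster, and stop if there are too few. We call the results *reduced* clusters and panels.

In a reduced cluster with times $t_i$, choose weights $w_i\in[0,1]$ with $\sum_iw_i\ge M_0/2$ such that

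$$w_iP(t_i)^2\le\frac{2r}{M_0}\sum_jw_jP(t_j)^2\quad\text{for all $i$ and all polynomials $P$ of degree}<r.\tag{3}$$

This semidefinite feasibility problem always has a solution (Lemma 2). Rescale the $w_i$ to weights $\nu_i$ that sum to one over each reduced panel and give equal mass to its clusters.

To *fit* a set $S$ of covariates means to run weighted least squares in each reduced cluster, giving every covariate in $S$ a polynomial coefficient of degree less than $r$.

**Step 2.** If $p,q\le d$, let $S$ contain all covariates. Otherwise start from $S=\emptyset$ and do the following on folds $1,\dots,Q$ in turn. Fit $S$, and from the residuals $\hat\epsilon_i$ compute the score $z_{ka}=\sum_i\nu_iU_{ik}\hat\epsilon_i$ of covariate $k$ in reduced panel $a$. Add to $S$ the $Ad$ remaining covariates with the largest $\sum_az_{ka}^2$, or all of them if fewer remain. Here $A\ge2$ is an integer constant.

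**Step 3.** Fit $S$ on the last fold. Select $k\in S$ if $|\sum_i\nu_i\hat f_k(t_i)|>C_3\eta$ in at least one reduced panel.

Step 2 is a form of iterative screening (Fan and Lv 2008). No search over submodels is needed.

**Proposition 1** *For suitable constants, under C1–C3, the following hold with probability at least $1-1/N$.*

(i) *If $p,q\le d$, no zero coefficient is selected. Every $\beta_l$ with $|\beta_l|\ge C_4\eta$ is selected, and so is every $\theta_k$ with $\|\theta_k\|_\infty\ge C_4(\eta+J^{-r})$.*

(ii) *For any $p,q$, if all nonzero coefficients have $\|f_k\|_2\ge C_4(\eta+J^{-r})$, then exactly these are selected.*

## 4 Results for random and planned visits

Let $n_i=m=n^{\mu+o(1)}$, $d=n^{\delta+o(1)}$ and $\log(p+q)=n^{o(1)}$, for fixed $\mu,\delta\ge0$. Thus $N=nm$. Write $\approx$ for equality up to a factor $n^{o(1)}$, and put

$$B=\sqrt d\,(d/N)^r,\qquad \rho_0=n^{-1/2}+N^{-r/(2r+1)}.$$

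**Corollary 1** *Let the visit times be independent, with a fixed density bounded away from zero and infinity. With probability tending to one, the schedule has the following properties.*

(i) *If $\delta<1$, $p=d$ and $q\le d$, then $\rho_\beta\approx1\wedge(n^{-1/2}+B)$ and $\rho_\theta\approx1\wedge(\rho_0+B)$.*

(ii) *If $\delta<1$, then for any $p,q$ the minimal $L^2$ signal size needed for exact selection lies between $n^{-o(1)}\{1\wedge(n^{-1/2}+B)\}$ and $n^{o(1)}(\rho_0+B)$.*

(iii) *Effects of fixed size are selectable if $\delta<\delta^*$ and are not selectable if $\delta>\delta^*$, even without noise, where*

$$\delta^*=\min\Big\{1,\ \frac{2r(1+\mu)}{2r+1}\Big\}.$$

The priors that give the term $B$ do not depend on the realized times. The barrier therefore also holds when the risk is averaged over the visit process.

**Corollary 2** *Let $\delta<1$. If $p=d$ and $q\le d$, the smallest values of $\rho_\beta$ and $\rho_\theta$ over all schedules with $n$ subjects and $m$ visits each are*

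$$\rho_\beta\approx n^{-1/2},\qquad\rho_\theta\approx\rho_0+(d/N)^r.$$

*Both are attained by assigning the visits cyclically to a suitable number of equally spaced dates. Under such a schedule, effects of fixed size are selectable for any $p,q$ with $\log(p+q)=n^{o(1)}$.*

**Table 1** Limits of selection, up to factors $n^{o(1)}$. The first two columns assume $\delta<1$, $p=d$ and $q\le d$, and are truncated at one

| Visit times | $\rho_\beta$ | $\rho_\theta$ | Largest $d$ for effects of fixed size |
|---|---|---|---|
| Random | $n^{-1/2}+\sqrt d(d/N)^r$ | $\rho_0+\sqrt d(d/N)^r$ | $\min\{n,N^{2r/(2r+1)}\}$ |
| Best schedule | $n^{-1/2}$ | $\rho_0+(d/N)^r$ | $n$ |

For example, let $r=2$ and let $m$ be bounded. With random visits, the root-$n$ boundary for $\beta$ is lost beyond $d=n^{3/5}$, and effects of fixed size cannot be selected beyond $d=n^{4/5}$. With planned visits neither happens for any $\delta<1$.

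## 5 Conclusion and discussion

When the number of varying coefficients grows, the value of a visit depends on how many others take place at almost the same time. Counting crowded visits gives the limits of selection for both parts of (1), and shows how a study should be scheduled.

Several questions remain. We do not know the right size of the subpolynomial factor in $d_-$. For polynomially many visits per subject, we have matched the bounds only for the schedules of Sect. 4. For $p\gg d$ we have matched them for effects of fixed size, and for weak effects under random visits when $n^{-1/2}+B\ge N^{-r/(2r+1)}$, but not in general. Finally, the algorithm uses $r$, $\kappa$ and $d$, and we have not studied its behavior at practical sample sizes.

## Appendix: Proof of Theorems

The constants $c,C$ may change from line to line. The conditions, understood given the schedule, are as follows.

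**C1** Each $\theta_k$ is in $\mathcal H$ and each $|\beta_l|\le1$. At most $d$ of the $\theta_k$ and at most $d$ of the $\beta_l$ are nonzero.

**C2** The subjects are independent. For a fixed $\kappa\ge25$, every visit and every unit vector $u$, we have $E(u^TU_{ij})^2\ge1/\kappa$ and $E\exp\{(u^TU_{ij})^2/\kappa\}\le2$.

**C3** $E\{\exp(x\epsilon_{ij})\mid U_{ij}\}\le\exp(x^2/2)$ for all real $x$.

Besides the Bernstein and Chernoff inequalities and net arguments (Vershynin 2018), we use three standard facts.

**(F1)** If a density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succeq I/2$, then $\mathrm{Var}\,F\le2\,\mathrm{Lip}(F)^2$ for every Lipschitz $F$ (Brascamp and Lieb 1976).

**(F2)** For $u\le K$, the singular values of a $u\times K$ standard Gaussian matrix lie within $2\sqrt u$ of $\sqrt K$ with probability at least $1-2e^{-u/2}$ (Davidson and Szarek 2001). A standard Gaussian vector in $\mathbb R^u$ has norm at most $2\sqrt u$ with probability at least $1-e^{-u/2}$. A coordinate of a uniform unit vector in $\mathbb R^K$ exceeds $x$ in absolute value with probability at most $2e^{-Kx^2/2}$.

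**(F3)** For $0<x\le1$ and $0\le j\le r$, we have $\|g^{(j)}\|\le C(x^{-j}\|g\|+x^{r-j}\|g^{(r)}\|)$, in both the $L^2$ and the supremum norm on $[0,1]$ (DeVore and Lorentz 1993, Chap. 2).

### A hidden chain

Let $e_0,\dots,e_L$ be standard Gaussian in $\mathbb R^u$, let $v_1,\dots,v_L$ be uniform unit vectors in $\mathbb R^K$, and let $G_1,\dots,G_L$ be $u\times K$ standard Gaussian matrices, all independent. For diagonal matrices $\Lambda,\Lambda'$ with $\Lambda^2+\Lambda'^2=I$, put

$$\xi_l=\Lambda e_{l-1}+\Lambda'e_l,\qquad \mathbf X_l=\xi_lv_l^T+G_l(I-v_lv_l^T),\qquad l=1,\dots,L,\tag{4}$$

and $\mathbf X=(\mathbf X_1,\dots,\mathbf X_L)$.

**Lemma 1** *There is an absolute constant $C_0$ such that, if $K\ge C_0u$, the total variation distance between the laws of $(e_0,\mathbf X,e_L)$ and $(e_0,\mathbf X,-e_L)$ is at most*

$$2\sqrt u\,(C_0u/K)^{L/2}+4Le^{-u/2}.$$

The proof uses a covariance contraction of the kind familiar for weakly coupled spin systems (see Otto and Reznikoff 2007).

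*Proof* Each $\xi_l$ is standard Gaussian. Hence $\mathbf X_l$ is a standard Gaussian matrix independent of $v_l$, and $\xi_l=\mathbf X_lv_l$. The projection of a uniform unit vector on $u$ orthonormal directions has density proportional to $(1-|y|^2)_+^{(K-u-2)/2}$. So the density of $\xi_l$ given $\mathbf X_l$ is proportional to $(1-\xi^TH_l\xi)_+^{(K-u-2)/2}$, where $H_l=(\mathbf X_l\mathbf X_l^T)^{-1}$.

Given $e=(e_0,\dots,e_L)$ the blocks are independent, and the law of $\mathbf X_l$ depends only on $\xi_l$. By Bayes' formula, the density of $e$ given $\mathbf X$ is proportional to

$$\exp\Big\{-\tfrac12|e|^2+\sum_{l=1}^LV_l(\Lambda e_{l-1}+\Lambda'e_l)\Big\},\qquad V_l(\xi)=\tfrac12|\xi|^2+\tfrac{K-u-2}2\log(1-\xi^TH_l\xi)_+ .\tag{5}$$

Let $\mathcal E$ be the event that all $|e_l|\le2\sqrt u$ and all singular values of all $\mathbf X_l$ lie within $2\sqrt u$ of $\sqrt K$. By (F2), $P(\mathcal E^c)\le4Le^{-u/2}$. On $\mathcal E$ we have $\|KH_l-I\|\le C\sqrt{u/K}$ and $|\xi_l|\le4\sqrt u$. For $|\xi|\le4\sqrt u$, the quantity $z=\xi^TH_l\xi$ is at most $Cu/K$, and

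$$\nabla^2V_l(\xi)=I-(K-u-2)\Big\{\frac{H_l}{1-z}+\frac{2H_l\xi\xi^TH_l}{(1-z)^2}\Big\}.$$

Thus $\|\nabla^2V_l\|\le\zeta:=C\sqrt{u/K}$ on this ball. For large $C_0$ we have $\zeta\le1/4$ and $4\zeta^2\le C_0u/K$.

Condition on $\mathbf X$ and $\mathcal E$. The law of $e$ is then (5) restricted to a product of balls. It is a Markov chain, and it is invariant under $e\mapsto-e$. Since $\sum_l|\Lambda e_{l-1}+\Lambda'e_l|^2\le2|e|^2$, its negative log density has Hessian at least $(1-2\zeta)I\succeq I/2$. So (F1) applies to the law of $(e_l,\dots,e_L)$ given $e_{l-1}$.

Let $F$ be measurable with $|F|\le1$, and put $F_l(x)=E\{F(e_L)\mid e_l=x\}$. By the Markov property and differentiation of (5), for every unit vector $y$,

$$y^T\nabla F_{l-1}(x)=\mathrm{Cov}\big\{F_l(e_l),\ y^T\Lambda\nabla V_l(\Lambda x+\Lambda'e_l)\ \big|\ e_{l-1}=x\big\}.$$

The second argument is $\zeta$-Lipschitz in $e_l$. The Cauchy–Schwarz inequality and (F1) give $\mathrm{Lip}(F_{L-1})\le\sqrt2\,\zeta$, and $\mathrm{Lip}(F_{l-1})\le2\zeta\,\mathrm{Lip}(F_l)$ for $l<L$. Therefore $|F_0(x)-F_0(-x)|\le4\sqrt u(2\zeta)^L$.

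It follows that the laws of $e_L$ given $e_0=x$ and given $e_0=-x$ are within $2\sqrt u(2\zeta)^L$ in total variation. By symmetry, the second is the law of $-e_L$ given $e_0=x$. Integrating over $(e_0,\mathbf X)$ and adding $P(\mathcal E^c)$ proves the lemma. □

### Proof of Theorem 1

If $d_-=1$, every visit is crowded. Take independent standard Gaussian covariates and all other coefficients zero. Then (2) is Pinsker's inequality.

Now let $D=d_->1$. We may assume $h\le1$, since replacing $h>1$ by $1$ preserves both the crowded visits and the hypothesis. Put

$$L=\lceil\sqrt{\log N}\rceil,\qquad K=\lfloor(d-1)/(2L)\rfloor\ge De^{10\sqrt{\log N}}/(4L).\tag{6}$$

*Cells.* We use two systems of cells. Put $x=t/h$ in the first system and $x=t/h-1/2$ in the second. A cell is a maximal set of times on which $\lfloor x\rfloor$ is constant. It is *heavy* if it holds at least $D$ visits, and *light* otherwise. Every visit in a heavy cell is $(D,h)$-crowded.

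Choose smooth 1-periodic functions $\phi,\psi$ with values in $[0,1]$ that vanish near the integers, such that $\phi(x)^2+\phi(x-1/2)^2=1$ and $\psi=1$ on the support of $\phi$.

*Data within a cell.* Independently for all cells of both systems, generate $(Z',X',W)\in\mathbb R\times\mathbb R^{LK}\times\mathbb R$ at each visit as follows.

In a heavy cell, the vectors $(Z',X')$ are independent standard Gaussian and $W=Z'$.

In a light cell, use (4) with one row per visit. The diagonal entries of $\Lambda$ and $\Lambda'$ are $\alpha=\frac35\psi(x)$ and $\sqrt{1-\alpha^2}$. The vectors $(Z',X',W)$ are the rows of $(e_0,\mathbf X,(-4/3)^Le_L)$. Each $v_l$ is conditioned on the event $\|v_l\|_\infty^2\le20\log N/K$.

Where $\phi\ne0$ we have $\alpha=3/5$, and so $e_l=(5\xi_l-3e_{l-1})/4$ in that row. Hence, at such a visit in a light cell,

$$W=Z'+\sum_{l=1}^Lc_l\,v_l^TX'_l,\qquad c_l=\tfrac54(-\tfrac43)^l,\quad|c_l|\le2^L,\tag{7}$$

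where $X_l'$ is the $l$th block of $X'$. In every cell, for a sign $s=\pm1$, put $Y'=s\,g(t)W/2+\sigma\epsilon'$ with independent standard Gaussian $\epsilon'$.

*Observed data.* Use superscripts for the two systems, and put

$$Z^*=\phi^{(1)}Z'^{(1)}+\phi^{(2)}Z'^{(2)},\qquad X^*=(X'^{(1)},X'^{(2)}),$$

$$Y=\tfrac12g(t)Z^*+\tfrac12\mathbf 1^TX^*+\phi^{(1)}Y'^{(1)}+\phi^{(2)}Y'^{(2)}.\tag{8}$$

We use $Z^*$ as the covariate under test, that is, as $X_1$ or $Z_1$. We use $X^*$ as $2LK\le d-1$ further components of $X$. All remaining covariates are independent standard Gaussian with coefficient zero. The prior is the law of the directions $v_l$.

*Membership in $\mathcal P$.* Fix the directions. The visits are then independent, and the covariates are Gaussian. In one row of a light cell, $(Z',v_1^TX_1',\dots,v_L^TX_L')$ is a standard Gaussian vector multiplied by a bidiagonal matrix with diagonal entries in $[4/5,1]$ and subdiagonal entries in $[0,3/5]$. The orthogonal directions are independent standard Gaussian. Since $(\phi^{(1)},\phi^{(2)})$ is a unit vector, the covariance of $U$ has eigenvalues in $[1/25,3]$. This gives C2.

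By (7) and (8), model (1) holds with independent $N(0,\sigma^2)$ errors, which gives C3. The coefficient of $Z^*$ is $(1+s)g/2$, which is $0$ or $g$. A component of $X^*$ has coefficient $1/2$ on the heavy cells of its system and $\frac12+\frac s2g\phi\,c_lv_{lj}$ on the light ones. These pieces join smoothly.

By (6), $\sqrt D\max|c_lv_{lj}|=o(1)$ as $N\to\infty$. By (F3), $\|g^{(j)}\|_\infty\le C\sqrt D\,h^{r-j}$, so Leibniz's rule bounds the $r$th time derivative of $g\phi$ by $C\sqrt D$. These coefficients therefore lie in $\mathcal H$ and take values in $[1/4,3/4]$. This gives C1.

Each nonconstant entry of the covariance matrix of $U(t)$ is, on each cell, a fixed smooth function of $x$ vanishing near the integers, multiplied by a constant of size at most $\max|v_{lj}|$. Its $r$th derivative is thus $o(D^{-1/2}h^{-r})$, as claimed in Remark 1.

*Distance.* The map from the cell data $(Z',X',Y')$ to the observed data does not involve $s$. It suffices to compare the cell data under the two signs.

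Consider a nonempty light cell. Adding rows cannot decrease the distance, so we may apply Lemma 1 with $u$ equal to the larger of its number of visits and $\lceil8\log N\rceil$. Then $u\le\min(N,9D\log N)$, and (6) gives $C_0u/K\le e^{-8L}$. The bound of Lemma 1 is at most $(2\sqrt N+4L)N^{-4}$. By (F2), conditioning the directions adds at most $4LKN^{-10}$, where $K\le N^2$. Each such cell thus contributes at most $N^{-3}$, and there are at most $2N$ of them.

In a heavy cell, each visit contributes Kullback–Leibler divergence $g(t)^2/(2\sigma^2)$. A visit lies in two cells, so Pinsker's inequality bounds the joint contribution of all heavy cells by the second term of (2). □

### The algorithm

The next lemma is a case of the reweighting lemma of Cohen et al. (2015). We include a proof.

**Lemma 2** *For any times $t_1,\dots,t_{M_0}$, there are weights $w_i\in[0,1]$ with $\sum_iw_i\ge M_0/2$ that satisfy (3).*

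*Proof* Let $x_i=(1,t_i,\dots,t_i^{r-1})^T$. For $\varepsilon>0$ put $\lambda_i=w_ix_i^T(\sum_jw_jx_jx_j^T+\varepsilon I)^{-1}x_i$. Maximize $\sum_iw_i$ over the compact set of $w\in[0,1]^{M_0}$ with all $\lambda_i\le2r/M_0$.

Increasing $w_i$ increases no other $\lambda_j$. So at a maximizer, $w_i<1$ forces $\lambda_i=2r/M_0$. Since $\sum_i\lambda_i\le r$, at least half of the weights equal one. The constraint is equivalent to $w_ix_ix_i^T\preceq(2r/M_0)(\sum_jw_jx_jx_j^T+\varepsilon I)$. Let $\varepsilon\to0$ along a sequence on which the maximizers converge. □

*Proof of Proposition 1* A visit lies in at most four of the $I_a^+$, so $J\le4N$. Hence there are at most $e^{C\ell}$ reduced clusters. By Chernoff's inequality, Step 1 stops with probability at most $e^{C\ell-M_0/4}$. We condition on an assignment for which it does not stop.

*Design bounds.* For a vector function $v$ that is polynomial of degree less than $r$ on each cluster of a reduced panel, write

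$$\|v\|^2=\sum_i\nu_i|v(t_i)|^2,\qquad(\mathbf Uv)_i=U_i^Tv(t_i).$$

We identify functions at distance zero. Vectors indexed by visits carry the same weights. Put $s_0=(Q+1)Ad$. We claim that, in every reduced panel,

$$c\|v\|\le\|\mathbf Uv\|\le C\|v\|\quad\text{for all $v$ with at most $s_0$ nonzero components},\tag{9}$$

where $c$ and $C$ depend only on $\kappa$.

It suffices to treat one cluster, normalizing $\sum_iw_i|v(t_i)|^2=1$. The terms $w_i\{U_i^Tv(t_i)\}^2$ are independent, and the mean of their sum lies in $[1/\kappa,\kappa]$. By (3) and C2, their subexponential norms are each at most $2r\kappa/M_0$ and sum to at most $\kappa$. By Bernstein's inequality, a deviation of $1/(4\kappa)$ has probability at most $2e^{-cM_0}$. There are at most $(p+q)^{s_0}$ supports, each with a $1/4$-net of at most $9^{rs_0}$ points. Taking $C_1$ large makes $M_0\ge Cs_0\ell$, and (9) follows with probability at least $1-N^{-2}$.

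Let $f^\circ$ be the Taylor polynomial of $f$ of degree $r-1$ at the midpoint of each cluster. Then $|f_k-f_k^\circ|\le h^r$ on the cluster, with no error for constant coefficients. Write $Y=\mathbf Uf^\circ+R+\epsilon$. If $h=0$ then $R=0$. Otherwise C2 gives $E\exp\{\sum_iR_i^2/(\kappa dh^{2r})\}\le2^{M_0}$ in each reduced cluster. By Markov's inequality and $\sum_iw_i\ge M_0/2$, with probability at least $1-N^{-2}$ every reduced panel satisfies

$$\|R\|\le C\sqrt d\,h^r.\tag{10}$$

*Noise.* The set $S$ fitted on a fold depends only on earlier folds. Condition on these folds and on the covariates of one reduced panel, assumed to satisfy (9). The errors in this panel belong to different subjects, so they are conditionally independent and satisfy C3.

The contribution of $\epsilon$ to a score in Step 2, or to an average in Step 3, has the form $\sum_i\nu_ia_i\epsilon_i$, where $\|a\|\le C$ by (9). Since $\nu_i\le C\ell/n_*$, it is sub-Gaussian with variance proxy $C\ell/n_*$. By a union bound, with probability at least $1-N^{-2}$,

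$$\text{all these contributions are at most } C\ell/\sqrt{n_*}\text{ in absolute value}.\tag{11}$$

We assume (9)–(11) from now on.

*Oscillation.* Let $o_{ka}$ be the oscillation of $f_k$ on $I_a^+$. Then

$$\max_ao_{ka}\le3\|f_k'\|_\infty/J,\qquad \Big(J^{-1}\sum_ao_{ka}^2\Big)^{1/2}\le3\|f_k'\|_2/J.$$

In either norm, (F3) with $x=\|f_k\|^{1/r}$ gives $\|f_k'\|\le C\|f_k\|^{1-1/r}$. Hence, if $\|f_k\|\ge C_4J^{-r}$ in one of the two norms, the corresponding measure of oscillation is at most $\gamma\|f_k\|$. Here $\gamma=CC_4^{-1/r}$ can be made as small as we wish.

*Step 3.* Suppose that $S$ contains all covariates with nonzero coefficients. By (9)–(11), each average $\sum_i\nu_i\hat f_k(t_i)$ is within $C_3\eta$ of $\sum_i\nu_if_k(t_i)$, for a suitable $C_3$. The latter is zero for a zero coefficient, and it equals $\beta_l$ for a constant one. If $\|f_k\|_\infty\ge C_4J^{-r}$, its absolute value is at least $(1-\gamma)\|f_k\|_\infty$ in some panel. This proves (i). For (ii), it remains to show that Step 2 finds all nonzero coefficients.

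*Step 2.* Consider a round in which the set $O$ of nonzero coefficients outside $S$ is not empty. Put $x^2=\sum_{k\in O}\|f_k\|_2^2$, so that $x\ge\sqrt{|O|}\,C_4\eta$. In what follows, inner products and squared norms are averaged over the $J$ reduced panels. Let $f^\flat$ equal the constant $f(a/J)$ on panel $a$. For $k\in O$, the oscillation bound gives

$$\|f_k^\circ-f_k^\flat\|\le C\gamma\|f_k\|_2,\qquad\big|\,\|f_k^\flat\|-\|f_k\|_2\big|\le\gamma\|f_k\|_2 .$$

Let $\Pi$ be the orthogonal projection that produces residuals from the fit of $S$. Put $y_0=\Pi(\mathbf Uf^\circ_O+R)$ and $y_1=\Pi\mathbf Uf_O^\flat$. Thus $y_0$ is the residual without noise. By (9) and (10), $\|y_0-y_1\|\le C\gamma x$. Also $y_1=\mathbf Uv$ for some $v$ supported on $S\cup O$ with $v_O=f_O^\flat$, so $cx\le\|y_1\|\le Cx$.

Let $z_k^0$ be the scores computed from $y_0$, viewed as a function that is constant on each panel. For small $\gamma$,

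$$\sum_{k\in O}\langle z_k^0,f_k^\flat\rangle=\langle y_0,y_1\rangle\ge cx^2,\qquad\|z_T^0\|\le Cx\quad\text{whenever }|T|\le s_0.\tag{12}$$

The second bound follows from $\|z_T^0\|^2=\langle y_0,\mathbf Uz_T^0\rangle$ and (9). By (11), $\|z_k-z_k^0\|\le C\eta$ for all $k$.

Let $T$ be the set added in this round. If $|T|<Ad$, no covariate remains and we are done. Otherwise (12) shows that some member of $T$ has $\|z_k^0\|\le Cx/\sqrt{Ad}$. By the selection rule, every $k\in O\setminus T$ then has $\|z_k^0\|\le Cx/\sqrt{Ad}+C\eta$. Since $|O|\le2d$,

$$\|z^0_{O\setminus T}\|\le Cx(A^{-1/2}+C_4^{-1}).$$

For large $A$ and $C_4$, the indices in $O\setminus T$ contribute at most half of the lower bound in (12). The Cauchy–Schwarz inequality and (12) now give $\sum_{k\in O\cap T}\|f_k\|_2^2\ge c'x^2$, where $c'$ depends only on $\kappa$.

So $x^2$ shrinks by the factor $1-c'$ in each round. It starts at no more than $2d\le2N^2$, and it is at least $1/N$ while $O\neq\emptyset$. Hence $O=\emptyset$ after $\lceil C_2\ell\rceil$ rounds. The constants are chosen in the order $A,C_2,C_1,C_3,C_4$. □

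### Proof of Theorems 2 and 3

*Lower bounds.* Let $b=b_\beta(d_-)$, and define $h$ by $\sqrt{d_-}h^r=b/2$. The definition of $b$ forces $N_{d_-,h}([0,1])\le b^{-2}$. Theorem 1 with $\sigma=1$ and $g\equiv b/4$ gives a total variation distance below $1/2$. No procedure can then be correct with probability $3/4$ under both priors, so $\rho_\beta\ge b/4$.

For $b=b_\theta(d_-)$, define $h$ in the same way and put $w^r=b/2$. Some interval $I$ of length $w$ has $N_{d_-,h}(I)\le b^{-2}$. A smooth bump of height $cb$ supported on $I$ belongs to $\mathcal H$ for small $c$. Theorem 1 gives $\rho_\theta\ge cb$.

*Upper bounds.* Let $b=b_\theta(d_+)$. If $b\ge1/2$, no coefficient reaches the stated threshold, and we select nothing. Otherwise choose $h,w$ for which all three terms in the definition of $b$ are at most $2b$, and put $J=\lfloor(2b)^{-1/r}\rfloor$. Then $h,w\le1/J$ and $J^{-r}\le Cb$. Each $I_a$ contains at least $(2b)^{-2}$ crowded visits.

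Consider the windows $[t-h,t+h]$ around these visits. A finite family of intervals has a subfamily with the same union that splits into two families of disjoint intervals. So some disjoint windows together hold at least $(2b)^{-2}/2$ visits. Each holds at least $2mM$ visits, and all these visits lie in $I_a^+$.

Take a maximal collection of clusters in these windows with no subject in common. Each window then has fewer than $M$ unused subjects, and so at least half of its visits belong to used subjects. The panel therefore has size at least $(2b)^{-2}/(4m)$. Thus $\eta+J^{-r}\le C\sqrt m\,\ell\,b$, and Proposition 1 gives the bound for $\rho_\theta$ and Theorem 3. For $\rho_\beta$, repeat the construction with $b=b_\beta(d_+)$ and $J=1$. □

### Proof of Theorem 4

Suppose that the schedules resolve $d_+$, and fix $J$. Eventually every $I_a$ contains a cluster with $h=J^{-1}d_+^{-1/(2r)}$. Using one cluster as each panel gives

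$$\eta+J^{-r}\le2J^{-r}+\ell/\sqrt M=2J^{-r}+o(1).$$

Given $\rho$, take $J$ large and apply Proposition 1(ii).

Suppose that the schedules do not resolve $d_-$. For some $\tau>0$ and along a subsequence, there is an interval of length $\tau$ in which every subinterval of length at most $\tau d_-^{-1/(2r)}$ holds fewer than $d_-$ visits. Put $h=\tau d_-^{-1/(2r)}/4$. No visit in the middle half of this interval is $(d_-,h)$-crowded, and $\sqrt{d_-}h^r=(\tau/4)^r$.

Apply Theorem 1 to a translate of a fixed, sufficiently small bump $g$ supported on the middle half. The distance in (2) tends to zero. Hence consistent selection fails for $\rho=\min(\|g\|_2,1/4)$. □

### Proof of Corollaries 1 and 2

*Bounds for every schedule.* We first record three facts.

(a) Let each subject have standard Gaussian covariates and errors that do not change over time. Compare $f=0$ with the model in which one coefficient equals the constant $1/(2\sqrt n)$. The total variation distance is at most $1/4$. Thus a signal of order $n^{-1/2}$ is necessary in either part and in either norm.

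(b) If $\delta>1$, effects of fixed size are not selectable. To see this, apply Theorem 1 to $n$ single visits at time $0$, with sparsity $\min(d,n^2)$, $h=1$, $g\equiv1$ and $\sigma=0$. No visit is crowded. Freeze all coefficients at their values at time $0$, and repeat each subject's observation at all of that subject's actual visits. The resulting models belong to $\mathcal P$, and the distance between the two mixtures is unchanged.

(c) For each $w\le1$, some interval of length $w$ holds at most $4Nw$ visits. Hence $b_\theta(d_-)\ge cN^{-r/(2r+1)}$. Moreover, if $u=\max(h,w)<\min\{1/3,\ d_-/(12N)\}$, some interval of length $3u$ holds fewer than $d_-$ visits, and its middle third holds no crowded visit. Hence also $b_\theta(d_-)\ge c\{1\wedge(d_-/N)^r\}$.

*Random visits, lower bounds.* Constants may now depend on the density. With probability tending to one, for all $u$, every interval of length $u$ holds at most $C(Nu+\log N)$ visits.

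If $d_-$ exceeds a large multiple of $\log N$, no visit is $(d_-,h)$-crowded for $h=cd_-/N$. Theorem 1 then hides a constant coefficient of size $1\wedge\sqrt{d_-}h^r\approx1\wedge B$ in either part, even with $\sigma=0$. All cells are light, so the priors do not depend on the realized times. If $d_-=O(\log N)$, then $B\le n^{-1+o(1)}$ is negligible. Together with (a)–(c), this proves all lower bounds in Corollary 1.

*Random visits, upper bounds.* Let $\delta<1$ and $h=C'M/N$ with $C'$ large, so that $mh\to0$. Take $J=1$ for $\rho_\beta$, and $J=\lfloor\min(N^{1/(2r+1)},1/h)\rfloor$ otherwise. Each $I_a$ contains at least $1/(2Jh)$ disjoint half-open windows of length $h$.

A subject is seen in a given window with probability at least $cmh$. By Chernoff's inequality, with probability tending to one, every window contains at least $2M$ subjects, and no subject has more than $C(m/J+\ell)$ visits in any $I_a$.

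A maximal collection of clusters with no subject in common uses at least $M$ of the subjects seen in each window. Its size is therefore at least

$$\frac{M}{2Jh\,C(m/J+\ell)}\ge c\min\Big(n,\frac N{J\ell}\Big).$$

For $J=1$ this gives $\eta\le n^{o(1)}(n^{-1/2}+B)$. For the other choice it gives $\eta+J^{-r}\le n^{o(1)}(\rho_0+B)$, which tends to zero if $\delta<\delta^*$. Proposition 1 completes the proof of Corollary 1.

*Planned visits.* The lower bounds of Corollary 2 follow from (a), (c) and Theorem 2. For the upper bounds, use the dates $a/G$, $a=1,\dots,G$, where

$$G=\max\big\{m,\ \lfloor\min(N^{1/(2r+1)},\,N/(2M))\rfloor\big\}.$$

List the visits subject by subject and assign them cyclically to the dates. Since $G\ge m$, no subject gets the same date twice. For large $n$, each date has at least $\lfloor N/G\rfloor\ge2M$ subjects.

Take $h=0$. With $J=G$, each date supplies a panel of size at least $N/(4G)$, so $\eta+J^{-r}\le n^{o(1)}\{\rho_0+(d/N)^r\}\to0$. With $J=1$, a maximal collection of clusters uses at least half of the subjects at each date, and hence at least $n/2$ subjects. Proposition 1 gives the result. □
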